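# The Optimal Sample Size for Exact Recovery in Graph Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph canonical correlation analysis (gCCA) selects the associated variables of two data sets by locating a biclique in their cross-correlation matrix. Consider a $p_0\times q_0$ biclique with correlations of magnitude at least $\rho$ in a $p\times q$ matrix. Park et al. (2025) guarantee exact recovery when $n\rho^2$ is of order $\log(pq)+\max(p,q)^2/\min(p_0,q_0)^2$. We determine how many samples are needed. For normal data satisfying their assumptions, the minimax sample size at error probability $\delta$ is of order $\rho^{-2}(\ell+\sqrt\ell)$, where $\ell=\log(p/\delta)/q_0+\log(q/\delta)/p_0$. With effective sizes in place of $p_0$ and $q_0$, the same formula holds under correlation within each data set. A seeded search attains this order without knowing any model parameter. Its running time is exponential in general, and we also analyze its polynomial-time versions. For the original greedy algorithm, we remove the independence assumption and reduce the requirement on $n\rho^2$ to order $\ell+\log\{pq/(p_0q_0)\}$ at fixed $\delta$. The added logarithm is unavoidable for that algorithm.

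## 1. Introduction

Canonical correlation analysis (CCA) measures the association between two sets of variables recorded on the same subjects. In multi-omics studies both sets are large, and the associated variables must be selected before their association can be estimated. Park et al. (2025) introduced gCCA for this purpose. They model the nonzero cross-correlations as a biclique and extract it by greedy peeling in the manner of Charikar (2000). Their main theorem states that, for some values of a tuning parameter, the biclique is recovered with probability $1-\delta$ if

$$
n\gtrsim\frac1{\rho^2}\left[\log\frac{pq}{\delta}+\frac{\{\max(p,q)+\log(1/\delta)\}^2}{\min(p_0,q_0)^2}\right].\tag{1}
$$

It assumes that sample correlations concentrate, and that two null sample correlations in a common row or column are independent.

Other results bear on this problem. Entrywise thresholding, as in Bickel and Levina (2008), finds the biclique once $n\gtrsim\rho^{-2}\log(pq/\delta)$, so deleting the second term of (1) would only reach a known benchmark. Park, Ye and Chen (2026) report sure screening and exact recovery for a related peeling method, where thresholding makes the screening error exponentially small in $n$. Laha and Mukherjee (2023) give statistical and computational limits for support recovery in sparse CCA. They require well-conditioned covariances and separated canonical correlations, hence bounded rank, whereas a gCCA biclique can have any rank and any signs. Optimal selection is also understood in mean models with independent noise, both for positive submatrices (Butucea et al., 2015; Chen and Xu, 2016) and for known groups (Butucea et al., 2023). Sample correlations are dependent, and the groups here are unknown.

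We make three contributions. Theorem 1 strengthens the guarantee for the unchanged greedy algorithm, without independence and for an explicit range of the tuning parameter. Theorem 2 gives a procedure that needs far fewer samples for normal data. Theorem 3 shows that no estimator improves on Theorem 2 by more than a universal constant factor, and that the additional logarithm in Theorem 1 is necessary. Table 1 displays the balanced case.

**Table 1.** Order of $n\rho^2$ for normal data under the assumptions of Park et al. (2025). Here $p=q$, $p_0=q_0=k$, $\log p\le k\le p/2$, $k\rho^2\le1/12$, and $\delta$ is fixed.

| Method | $n\rho^2$ | Time |
|---|---|---|
| Greedy algorithm, bound (1) | $(p/k)^2+\log p$ | polynomial |
| Entrywise thresholding | $\log p$ | polynomial |
| Greedy algorithm, Theorem 1 | $\log(p/k)$ | polynomial |
| No seeds, Theorem 2(b) | $\sqrt{p\log p}/k$ | polynomial |
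| Seeds of size at most $M\le k$, Theorem 2(a) | $(\log p)/M+\sqrt{(\log p)/M}$ | $p^M\cdot$ polynomial |
| Minimax order, Theorems 2 and 3 | $\sqrt{(\log p)/k}$ | attained at $M=k$ |

Several ingredients are borrowed. Enumerating small seeds goes back to Alon et al. (1998), and Ding et al. (2024) use it to trade time for samples in sparse PCA. Alternating tests based on sums of squared correlations appear in Dewaskar et al. (2023). Cleaning with fresh data appears in Deshpande and Montanari (2016) and in Laha and Mukherjee (2023). The lower bound uses Ingster's random-sign mixture, which Ramdas et al. (2016) applied to independence testing. To handle dependence, we combine the Kashin–Tzafriri selection theorem with a Gaussian Hölder inequality.

Section 2 describes the model and the two algorithms. Section 3 states the assumptions and proves the theorems, and Section 4 discusses their scope. The lemmas are proved in the Supplementary Materials.

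## 2. Methods

### 2.1 Data structure

We observe $n\ge4$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$, with unknown means and variances. The correlation matrices $\Sigma_X$ and $\Sigma_Y$ are unknown and may be singular. Let $\rho_{ij}$ and $R_{ij}$ be the population and sample correlations of $X_i$ and $Y_j$, and let $\Delta_{ij}=R_{ij}-\rho_{ij}$.

Throughout, there are nonempty sets $I_X\subset[p]$ and $I_Y\subset[q]$, of sizes $p_0$ and $q_0$, such that

$$
|\rho_{ij}|\ge\rho>0\ \text{ on }B=I_X\times I_Y,\qquad \rho_{ij}=0\ \text{ off }B.\tag{2}
$$

The goal is to recover $B$ with probability at least $1-\delta$, where $0<\delta\le1/8$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c$ and $C$ are universal unless stated otherwise and may change between lines.

### 2.2 Background

The greedy algorithm of Park et al. (2025) uses the weights $W_{ij}=|R_{ij}|\,\mathbf 1(|R_{ij}|>\varepsilon)$. As in their theorem, we take $\varepsilon=\rho/2$. For a set $A$ of entries, write $W(A)=\sum_{(i,j)\in A}W_{ij}$ and

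$$
f_\lambda(A)=W(A)/|A|^\lambda .
$$

Starting from $[p]\times[q]$, the algorithm repeatedly deletes the row or column with the smallest mean weight in the current rectangle. Ties may be broken arbitrarily. Among the nonempty rectangles visited, including the first, it returns one that maximizes $f_\lambda$.

### 2.3 Estimation by seeded search

Our procedure tests one variable against a group of variables. Let $N=\lfloor n/10\rfloor$. Taking differences within disjoint pairs of subjects gives five independent batches, numbered $0,\dots,4$, of $N$ centered observations each. We divide every variable by its root mean square in batch 0.

For a matrix $A$ and $x\ge0$, put

$$
\tau_x(A)=\|A\|_F\sqrt{2x}+\|A\|x .
$$

Suppose a variable $V$ and a group $Z$ of $d$ variables are observed in two batches, as $\mathbf v,\mathbf v'\in\mathbb R^N$ and $\mathbf Z,\mathbf Z'\in\mathbb R^{N\times d}$. Let

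$$
H=\mathbf Z\mathbf Z'^\top,\qquad Q=\mathbf v^\top H\mathbf v'.
$$

Given batch 0, $Q/N^2$ is unbiased for $\|\operatorname{Cov}(Z,V)\|^2$. The *score* $\operatorname{sc}(V;Z)$ is the solution $x\ge0$ of $2\tau_x(H)=\max(Q,0)$. For normal data $H\ne0$ almost surely, so the solution is unique. Subscripts on the score indicate the batches used.

**Algorithm 1 (seeded search).** The inputs are the data, $\delta$, and an integer budget $M\ge0$. Set

$$
J=2q\log_2(2p),\qquad x_X=\log(64p/\delta),\qquad x_Y=\log(64qJ/\delta).
$$

1. Start a list $\mathcal L$ with the single set $[p]$. For each $1\le m\le\min(M,q)$ and each $b\in\{1,2,4,\dots\}$ with $b\le p$, find $S\subset[p]$ and $T\subset[q]$ that maximize $\min_{i\in S}\operatorname{sc}_{12}(X_i;Y_T)$ subject to $|S|=b$ and $|T|=m$. Add $S$ to $\mathcal L$.
2. Set $\widehat I_Y=\{j:\operatorname{sc}_{34}(Y_j;X_S)\ge x_Y\text{ for some }S\in\mathcal L\}$.
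3. Set $\widehat I_X=\{i:\operatorname{sc}_{12}(X_i;Y_{\widehat I_Y})\ge x_X\}$, or $\widehat I_X=\emptyset$ if $\widehat I_Y=\emptyset$.

The list has at most $J$ members. For a given seed $T$, the best $S$ is found by sorting. The running time is therefore $q^M$ times a polynomial in $n,p,q$. The roles of $X$ and $Y$ can be exchanged.

## 3. Theoretical Properties

### 3.1 Assumptions

The first assumption is the concentration condition of Park et al. (2025).

**Assumption 1 (concentration of entries).** There are $s_1,s_2>0$ such that $P(|\Delta_{ij}|>a)\le s_1\exp\{-na^2/(2s_2^2)\}$ for all $i,j$ and all $a>0$.

We describe dependence through *effective sizes* $p_*\in[1,p_0]$ and $q_*\in[1,q_0]$, and define

$$
\ell=\frac{\log(p/\delta)}{q_*}+\frac{\log(q/\delta)}{p_*}.\tag{3}
$$

**Assumption 2 (concentration of averages).** There is $s_3>0$ such that, for all $x>0$ and $i\in[p]$,

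$$
P\left\{\frac1{q_0}\sum_{j\in I_Y}|\Delta_{ij}|>s_3\sqrt{\frac{1+x/q_*}{n}}\right\}\le3e^{-x}.
$$

The same bound holds for the average of each column $j\in[q]$ over $I_X$, with $p_*$ in place of $q_*$.

**Assumption 3 (normal data).** The vector $(X,Y)$ is jointly normal. Either $p_*=1$ or $\|\Sigma_X\|\le p_0/p_*$, and either $q_*=1$ or $\|\Sigma_Y\|\le q_0/q_*$.

Every normal law satisfies Assumption 3 with $p_*=\max(1,p_0/\|\Sigma_X\|)$ and $q_*=\max(1,q_0/\|\Sigma_Y\|)$. Under Assumption 3, any set of at most $p_0$ coordinates of $X$ has a correlation matrix of norm at most $p_0/p_*$, and likewise for $Y$. Since the covariance of $Y_{I_Y}$ given $X_i$ is positive semidefinite, we obtain the first inequality below. The second follows from it and its counterpart for columns:

$$
\frac1{q_0}\sum_{j\in I_Y}\rho_{ij}^2\le\frac1{q_*},\qquad \rho^2\max(p_*,q_*)\le1.\tag{4}
$$

### 3.2 Theoretical results

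The first lemma relates the assumptions. In particular, Assumption 2 imposes nothing beyond Assumption 1 when $p_*=q_*=1$.

**Lemma 1.**

(a) Assumption 1 implies Assumption 2 with $p_*=q_*=1$ and with $s_3$ depending only on $s_1,s_2$.

(b) Assumption 3 implies Assumptions 1 and 2, with the same $p_*,q_*$ and universal $s_1,s_2,s_3$.

(c) For normal data with $p>p_0$ and $q>q_0$, the independence assumption of Park et al. (2025) holds if and only if $\Sigma_X$ and $\Sigma_Y$ are identity matrices. One can then take $p_*=p_0$ and $q_*=q_0$.

The next lemma is deterministic. It controls all rectangles that contain $B$ or are contained in $B$, so the data-dependent order of deletion causes no difficulty. Let $\Xi_{ij}=\big|W_{ij}-|\rho_{ij}|\big|$.

**Lemma 2.** Suppose $|\rho_{ij}|\le w\rho$ on $B$ and $0<\lambda<1/w$. Let $0<\zeta\le\frac14\min(\lambda,1/w-\lambda)$ and $r\ge\max\{2,1/(1-\lambda)\}$. The greedy algorithm returns $B$ whenever

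$$
\max_{i\in[p]}\frac1{q_0}\sum_{j\in I_Y}\Xi_{ij}\le\zeta\rho,\qquad \max_{j\in[q]}\frac1{p_0}\sum_{i\in I_X}\Xi_{ij}\le\zeta\rho,\tag{5}
$$

and

$$
\sum_{i\in[p],\,j\in[q]}\Xi_{ij}^r\le(\zeta\rho)^rp_0q_0.\tag{6}
$$

The third lemma gives the level and the power of the score. It allows the group to be much larger than the sample.

**Lemma 3.** Let $(V,Z)\in\mathbb R\times\mathbb R^d$ be centered normal with all variances in $[1/2,2]$, and let $x>0$.

(a) If $V$ is independent of $Z$, then $P\{\operatorname{sc}(V;Z)\ge x\mid\mathbf Z,\mathbf Z'\}\le e^{-x}$.

(b) Suppose the correlation matrix of $Z$ has norm at most $D$, and at least $d'$ coordinates of $Z$ have absolute correlation at least $\rho$ with $V$. There is a universal $C_0$ such that $P\{\operatorname{sc}(V;Z)<x\}\le8e^{-x}$ whenever

$$
N\rho^2d'\ge C_0\big(\sqrt{dDx}+Dx\big).\tag{7}
$$

The last lemma shows that a seed rarely gives high scores to many irrelevant rows at once. Let $\mathcal E_0$ be the event, determined by batch 0, that all rescaled variables have conditional variances in $[1/2,2]$.

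**Lemma 4.** Let Assumption 3 hold, and condition on a value of batch 0 in $\mathcal E_0$. Fix a nonempty $T\subset[q]$ and $x>\log p$. Let $K_T$ count the $i\notin I_X$ with $\operatorname{sc}_{12}(X_i;Y_T)\ge x$. Then

$$
P(K_T\ge p_0/4)\le e\,(pe^{-x})^{p_*/4}.
$$

We begin with the guarantee for the original algorithm.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $|\rho_{ij}|\le w\rho$ on $B$, and fix $[\lambda_1,\lambda_2]\subset(0,1/w)$. There is a constant $C$, depending only on $s_1,s_2,s_3,w,\lambda_1,\lambda_2$, with the following property. If

$$
n\ge\frac C{\rho^2}\left(\ell+\log\frac{pq}{p_0q_0\delta}\right),\tag{8}
$$

then with probability at least $1-\delta$ the greedy algorithm returns $B$ for every $\lambda\in[\lambda_1,\lambda_2]$.

**Proof sketch.** We verify Lemma 2. Condition (5) needs a union bound over rows and columns. Condition (6) only asks that the total error be small relative to the weight of the biclique, so Markov's inequality suffices.

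*Proof.* Take $\zeta=\frac14\min(\lambda_1,1/w-\lambda_2)$ and $r=\max\{2,1/(1-\lambda_2)\}$.

We first note that $\Xi_{ij}\le2|\Delta_{ij}|$. This is immediate unless $(i,j)\in B$ and $|R_{ij}|\le\rho/2$. In that case $\Xi_{ij}=|\rho_{ij}|\le2(|\rho_{ij}|-\rho/2)\le2|\Delta_{ij}|$.

Apply Assumption 2 to the rows with $x=\log(12p/\delta)$ and to the columns with $x=\log(12q/\delta)$. Under (8), condition (5) then holds with probability at least $1-\delta/2$.

For (6), put $t_{ij}=4|\Delta_{ij}|/(\zeta\rho)$. Off $B$, the inequality $t_{ij}\le1$ implies $\Xi_{ij}=0$. Hence

$$
\sum_{i,j}\Xi_{ij}^r\le(\zeta\rho/2)^r\Big\{p_0q_0+\sum_{i,j}t_{ij}^r\mathbf 1(t_{ij}>1)\Big\}.\tag{9}
$$

Let $K=n\zeta^2\rho^2/(32s_2^2)$, which is at least $r$ by (8). For $u\ge1$, Assumption 1 gives $P(t_{ij}>u)\le s_1e^{-Ku^2}\le s_1e^{-K}u^{-2K}$. Therefore

$$
\mathbb E\,t_{ij}^r\mathbf 1(t_{ij}>1)\le s_1e^{-K}\Big(1+\int_1^\infty ru^{r-1-2K}du\Big)\le2s_1e^{-K}.
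$$

By Markov's inequality, the sum in braces in (9) exceeds $p_0q_0$ with probability at most $2s_1e^{-K}pq/(p_0q_0)$, which is at most $\delta/2$ under (8). Otherwise (9) implies (6). Lemma 2 now applies to all $\lambda\in[\lambda_1,\lambda_2]$. $\square$

The bracket in (8) is at most $3\log(pq/\delta)$. For fixed $\delta$, it stays bounded when $pq/(p_0q_0)$ is bounded and $p_*,q_*\gtrsim\log(pq)$. Because the conclusion is simultaneous in $\lambda$, it covers any data-driven choice from $[\lambda_1,\lambda_2]$.

The limit $1/w$ comes from the objective itself. If one row of $B$ has absolute correlations $\rho$ and the others have $w\rho$, deleting that row multiplies the population objective by $1+(\lambda-1/w)/p_0+O(p_0^{-2})$.

We now turn to the main upper bound.

**Theorem 2.** Under Assumption 3, Algorithm 1 returns $\widehat I_X=I_X$ and $\widehat I_Y=I_Y$ with probability at least $1-\delta$ in each of the following cases.

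(a) The budget satisfies $M\ge1$, and

$$
n\ge\frac C{\rho^2}\big(\ell_M+\sqrt{\ell_M}\big),\qquad \ell_M=\frac{\log(p/\delta)}{\min(M,q_*)}+\frac{\log(q/\delta)}{p_*}.
$$

In particular, $n\ge C\rho^{-2}(\ell+\sqrt\ell)$ suffices for any $M\ge q_*$, such as $M=q$.

(b) The budget $M\ge0$ is arbitrary, $\|\Sigma_X\|\le p_0/p_*$, and $n\ge C\rho^{-2}\big(\ell+\sqrt{\ell p/p_0}\big)$.

**Proof sketch.** The set $I_Y$ contains a weakly correlated seed that gives a high score to every relevant row. By Lemma 4, no seed of the same size does so for many irrelevant rows. Step 1 therefore finds a constant fraction of $I_X$, and Steps 2 and 3 turn this into exact recovery.

*Proof.* By (4), $\ell/\rho^2\ge\log(p/\delta)+\log(q/\delta)$. Chernoff's bound gives $P(\chi_N^2/N\notin[1/2,2])\le2e^{-N/11}$, so $P(\mathcal E_0)\ge1-\delta/8$ when $C$ is large. Condition on a value of batch 0 in $\mathcal E_0$. The other batches are then independent centered normal samples with the original correlations. We first prove (a).

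*A good seed.* The Kashin–Tzafriri theorem (Tropp, 2009, Theorem 1.1), written for Gram matrices, states the following. Every $d\times d$ correlation matrix $\Sigma$ has a principal submatrix of order at least $d/\|\Sigma\|$ whose norm is at most a universal constant $C_1$.

Let $m=\min(M,\lceil q_*\rceil)$. Applying the theorem to $Y_{I_Y}$ and passing to a subset, we get $T_0\subset I_Y$ of size $m$ whose correlation matrix has norm at most $C_1$. Put

$$
x_1=x_X+\frac4{p_*}\Big(m\log q+\log\frac{8e}\delta\Big).
$$

Then $x_1/m\le C\ell_M$, so (7) holds with $d=d'=m$, $D=C_1$ and $x=x_1$. By Lemma 3(b), except with probability $8pe^{-x_1}\le\delta/8$,

$$
\operatorname{sc}_{12}(X_i;Y_{T_0})\ge x_1\quad\text{for all }i\in I_X.\tag{10}
$$

*Step 1.* Apply Lemma 4 with $x=x_1$ to each of the at most $q^m$ seeds of size $m$. Except with probability $q^me(pe^{-x_1})^{p_*/4}\le\delta/8$, all of them have $K_T<p_0/4$.

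Let $b$ be the power of two in $(p_0/2,p_0]$, and let $(S,T)$ be the maximizer found for $(m,b)$. By (10), the maximum is at least $x_1$. Thus $S$ has at most $K_T$ irrelevant rows, and

$$
|S|\le p_0,\qquad |S\cap I_X|>p_0/4.\tag{11}
$$

*Step 2.* The inequality $\log u\le u$ gives $\log J\le\log(2q^2)+q^{-1}\log_2(2p)$. Since $q\ge q_*$ and $p_*\ge1$, it follows that $x_Y/p_*\le C\ell$.

Condition also on batches 1 and 2, which fixes $\mathcal L$, and suppose (11) holds. If $j\notin I_Y$, then $Y_j$ is independent of $X$. By Lemma 3(a), it is selected with probability at most $Je^{-x_Y}\le\delta/(8q)$. If $j\in I_Y$, apply Lemma 3(b) to $X_S$ with $d\le p_0$, $d'>p_0/4$, $D=p_0/p_*$ and $x=x_Y$. Condition (7) holds because $x_Y/p_*\le C\ell$, so $j$ is missed with probability at most $8e^{-x_Y}\le\delta/(8q)$. Hence $\widehat I_Y=I_Y$ except with conditional probability $\delta/8$.

*Step 3.* Conditioning on batch 0 only, consider the scores $\operatorname{sc}_{12}(X_i;Y_{I_Y})$ against the nonrandom set $I_Y$. Apply Lemma 3 with $d=d'=q_0$, $D=q_0/q_*$ and $x=x_X$, noting that $x_X/q_*\le C\ell$. Except with probability $8pe^{-x_X}=\delta/8$, these scores are at least $x_X$ exactly for $i\in I_X$. When $\widehat I_Y=I_Y$, they are the scores used in Step 3.

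The five failure probabilities sum to less than $\delta$, which proves (a).

For (b), the seeds are not needed. In Step 2 use the member $[p]$ of $\mathcal L$, with $d=p$, $d'=p_0$ and $D=p_0/p_*$. Condition (7) becomes

$$
N\rho^2\ge C_0\left(\sqrt{\frac p{p_0}\frac{x_Y}{p_*}}+\frac{x_Y}{p_*}\right),
$$

which follows from the hypothesis. The rest of the proof is unchanged. $\square$

Theorem 2 needs no upper bound on the nonzero correlations. The final theorem gives matching lower bounds. Its condition on $\rho^2$ is within a factor of 12 of the necessary condition (4).

**Theorem 3.** Let $p\ge2p_0$, $q\ge2q_0$ and $\rho^2\max(p_*,q_*)\le1/12$. Let $\mathcal P$ be the class of normal laws that satisfy (2) for some $p_0\times q_0$ rectangle $B$, with $|\rho_{ij}|=\rho$ on $B$, $\|\Sigma_X\|\le p_0/p_*$ and $\|\Sigma_Y\|\le q_0/q_*$.

(a) If an estimator recovers $B$ with probability at least $1-\delta$ under every law in $\mathcal P$, then

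$$
n\ge\frac c{\rho^2}\big(\ell+\sqrt\ell\big).
$$

(b) If the greedy algorithm with $\varepsilon=\rho/2$ and a given $\lambda\in(0,1)$ does so, then also

$$
n\rho^2\ge(1-\lambda)\log\frac{pq}{p_0q_0}-C.
$$

**Proof sketch.** For (a), we reveal the whole biclique except one row, whose position and signs are unknown. For (b), we show that with fewer samples the full matrix has a larger objective value than $B$.

*Proof. Construction.* Put

$$
d_X=\lfloor p_0/p_*\rfloor,\quad d_Y=\lfloor q_0/q_*\rfloor,\quad k=\lceil(p_0-1)/d_X\rceil\le3p_*,\quad m=\lceil q_0/d_Y\rceil\le3q_*.
$$

Let $\Gamma$ be $\rho$ times a $k\times m$ submatrix of a Sylvester–Hadamard matrix of order at most $2\max(k,m)$. Its entries are $\pm\rho$, and $\|\Gamma\|^2\le1/2$. Thus $\Omega=I-\Gamma^\top\Gamma$ satisfies $\|\Omega^{-1}\|\le2$. If $k=0$, take $\Omega=I$.

Let $F\in\mathbb R^k$ and $G\in\mathbb R^m$ be independent standard normal vectors. Then $Z=\Gamma^\top F+\Omega^{1/2}G$ is standard normal. Let $X_1,\dots,X_{p_0-1}$ be coordinates of $F$, each used at most $d_X$ times. Let $Y_1,\dots,Y_{q_0}$ be coordinates of $Z$, each used at most $d_Y$ times. Under the reference law $P_0$, all other variables are independent standard normals.

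For $i\ge p_0$ and $\xi\in\{-1,1\}^m$, put $\theta_\xi=\rho\Omega^{-1/2}\xi$, so that $\|\theta_\xi\|^2\le2\rho^2m\le1/2$. Define $P_{i,\xi}$ by replacing $X_i$ with

$$
\theta_\xi^\top G+(1-\|\theta_\xi\|^2)^{1/2}X_i.
$$

The new variable is independent of the other coordinates of $X$ and has covariance $\rho\xi$ with $Z$. Hence $P_{i,\xi}\in\mathcal P$, with $I_X=[p_0-1]\cup\{i\}$ and $I_Y=[q_0]$. We allow the estimator to observe $F$ and $G$ as well.

*Second moment.* Let $P_i$ be the uniform mixture over $\xi$ of the $n$-sample laws. Let $L_i$ be its density relative to the $n$-sample reference law, and put $\chi=\mathbb E_0L_i^2$, which does not depend on $i$.

For centered normal densities with covariances $0\prec A,A'\prec2I$, Gaussian integration gives

$$
\int\phi_A\phi_{A'}/\phi_I=\det\{I-(A-I)(A'-I)\}^{-1/2}.
$$

For the covariances of $(X_i,G)$ under $\xi$ and $\xi'$, this equals $(1-t)^{-1}$, where $t=\theta_\xi^\top\theta_{\xi'}=\rho^2\xi^\top\Omega^{-1}\xi'$. With $\xi,\xi'$ independent and uniform, $t$ is symmetric and $|t|\le1/2$. Writing $z=\operatorname{artanh}t$, we get

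$$
\chi=\mathbb E(1-t)^{-n}=\mathbb E\{\cosh^n(z)\cosh(nz)\}\le\mathbb E\cosh(2nz)\le\mathbb E\cosh(3nt)=\mathbb Ee^{3nt}.
$$

We bound the last term in two ways: by $|t|\le2\rho^2m$, and by Hoeffding's lemma given $\xi'$, using $\|\Omega^{-1}\xi'\|^2\le4m$. This gives

$$
\log\chi\le\min(6mn\rho^2,\ 18mn^2\rho^4).\tag{12}
$$

*Proof of (a).* The events $\mathcal A_i=\{\widehat I_X=[p_0-1]\cup\{i\}\}$, $i\ge p_0$, are disjoint, and $P_i(\mathcal A_i)\ge1-\delta$. One of them has $P_0(\mathcal A_i)\le2/p$. The Cauchy–Schwarz inequality gives $(1-\delta)^2\le2\chi/p$, so $\chi\ge p/3$.

Next take $i\ne i'$. Under $P_0$, given the sample of $G$, the ratios $L_i$ and $L_{i'}$ are independent and identically distributed. Jensen's inequality and then Hölder's inequality give

$$
\mathbb E_0\sqrt{L_iL_{i'}}\ge\big(\mathbb E_0\sqrt{L_i}\big)^2\ge1/\chi.
$$

Consequently

$$
2\delta\ge P_i(\mathcal A_i^c)+P_{i'}(\mathcal A_i)\ge\mathbb E_0\min(L_i,L_{i'})\ge\tfrac12\big(\mathbb E_0\sqrt{L_iL_{i'}}\big)^2\ge\frac1{2\chi^2}.
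$$

Since $p/\delta\ge16$, the two bounds yield $\chi^3\ge p/(12\delta)\ge(p/\delta)^{1/10}$. By (12) and $m\le3q_*$, both $n\rho^2$ and $(n\rho^2)^2$ are at least $c\log(p/\delta)/q_*$. Exchanging $X$ and $Y$ completes the proof of (a).

*Proof of (b).* Fix one law $P_{i,\xi}$, and let $h=\frac12\max(\rho,n^{-1/2})$. There are at least $pq/4$ sample correlations indexed by $I_X^c\times I_Y^c$. By rotation invariance they are pairwise independent. Each is distributed as $g/(g^2+\chi^2_{n-2})^{1/2}$, with $g$ standard normal and independent of the chi-squared variable.

Such a correlation exceeds $h$ in magnitude if $g^2>4nh^2$ and $\chi^2_{n-2}\le2n$. Its probability $\pi$ of exceeding $h$ therefore satisfies $\pi\ge ce^{-n\rho^2}$. By Chebyshev's inequality, except with probability $16/(\pi pq)$,

$$
f_\lambda([p]\times[q])\ge h\pi(pq)^{1-\lambda}/8.
$$

By Lemma 1(b), $\mathbb EW(B)\le Chp_0q_0$. Thus $f_\lambda(B)\le4Ch(p_0q_0)^{1-\lambda}$ with probability at least $3/4$. If $\pi\{pq/(p_0q_0)\}^{1-\lambda}>\max(64,32C)$, the initial rectangle has a larger objective than $B$ with probability at least $1/2$. Recovery with probability $1-\delta$ rules this out, and taking logarithms proves (b). $\square$

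## 4. Discussion

Theorems 2 and 3 determine the minimax sample size for exact recovery from normal data, up to universal constants, in the range covered by Theorem 3. The choice $p_*=p_0$, $q_*=q_0$ gives the normal model of Park et al. (2025). The choice $p_*=q_*=1$ allows arbitrary correlation within each data set, and there entrywise thresholding already has the optimal order. Whenever both effective sizes diverge, entrywise thresholding is suboptimal by an unbounded factor. On the event of recovery, canonical vectors and correlations computed from the selected variables coincide with those computed from the true sets.

The results have several limits. They concern one biclique, as does the theorem they improve. Theorem 2 uses normality, its constants are not optimized, and we have not evaluated Algorithm 1 numerically. The optimal order is reached in polynomial time when one effective size is bounded. Under the norm condition of Theorem 2(b), it is also reached when $p=O(p_0)$, and symmetrically when $q=O(q_0)$. In general our search is exponential in the smaller effective size, and we do not determine the best sample size for polynomial-time methods.

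## 5. Supplementary Materials

### 5.1 Proof of Lemma 1

(a) Integrating the tail in Assumption 1 gives $\mathbb E\exp\{n\Delta_{ij}^2/(4s_2^2)\}\le1+s_1$. By Jensen's inequality, the same bound holds for any average of the $|\Delta_{ij}|$. Markov's inequality gives the claim with $s_3^2=4s_2^2\max\{1,\log(1+s_1)\}$.

(b) Take unit variances and put $\nu=n-1$. After an orthogonal change of coordinates that removes the sample means, $R_{ij}$ is the cosine of the angle between vectors $\mathbf x_i,\mathbf y_j\in\mathbb R^\nu$. These vectors consist of $\nu$ independent centered observations.

Fix $i$, and let $g_j=\langle\mathbf x_i,\mathbf y_j-\rho_{ij}\mathbf x_i\rangle/\|\mathbf x_i\|$. The vector $(g_j)_{j\in I_Y}$ is centered normal, and its covariance is dominated by the correlation matrix of $Y_{I_Y}$. From $R_{ij}\|\mathbf y_j\|=\rho_{ij}\|\mathbf x_i\|+g_j$ and $|R_{ij}|\le1$, we obtain

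$$
\sqrt\nu\,|\Delta_{ij}|\le|g_j|+|\rho_{ij}|\,\big|\|\mathbf x_i\|-\sqrt\nu\big|+\big|\|\mathbf y_j\|-\sqrt\nu\big|.
$$

Average over $j\in I_Y$. The three averages on the right have expectations at most $1$, $\sqrt2$ and $\sqrt2$. Each is a $q_*^{-1/2}$-Lipschitz function of a standard normal vector. For the first and third, this follows from Cauchy–Schwarz and the bound $q_0/q_*$ on the norm of the correlation matrix. For the second, it follows from (4).

An $L$-Lipschitz function of a standard normal vector exceeds its mean by more than $L\sqrt{2x}$ with probability at most $e^{-x}$ (Boucheron et al., 2013, Theorem 5.6). Thus, except with probability $3e^{-x}$,

$$
\frac1{q_0}\sum_{j\in I_Y}|\Delta_{ij}|\le\frac{4+3\sqrt{2x/q_*}}{\sqrt\nu}\le9\sqrt{\frac{1+x/q_*}n}.
$$

Columns are treated in the same way. The same argument for a single entry, with $q_*$ replaced by 1, gives $P(|\Delta_{ij}|>a)\le3e\exp(-na^2/81)$.

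(c) Suppose both correlation matrices are identities. Two null entries in a common row or column then involve three independent normal variables. Given the shared data vector, the two sample correlations are independent, and their laws do not depend on that vector. Hence they are independent.

Conversely, take $j\notin I_Y$ and $i\ne i'$. The direction of $\mathbf y_j$ is uniform and independent of the sample of $X$. Therefore $\operatorname{Cov}(R_{ij},R_{i'j})=\mathbb E\widehat\varrho/\nu$, where $\widehat\varrho$ is the sample version of $\varrho=\operatorname{Corr}(X_i,X_{i'})$. Independence forces $\mathbb E\widehat\varrho=0$, which excludes $|\varrho|=1$. For $|\varrho|<1$, we can write $\widehat\varrho=t/\sqrt{1+t^2}$ with

$$
t=\frac{\varrho(1-\varrho^2)^{-1/2}\|\mathbf x_i\|+g}{(\chi^2_{\nu-1})^{1/2}},
$$

where $g$ is standard normal and the three random quantities are independent. So $\mathbb E\widehat\varrho$ is strictly increasing in $\varrho$ and vanishes at $\varrho=0$. It follows that $\Sigma_X=I$, and likewise $\Sigma_Y=I$. $\square$

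### 5.2 Proof of Lemma 2

Note that $\zeta\le1/8$. Off $B$ we have $\Xi_{ij}=W_{ij}$, and every nonzero weight exceeds $\rho/2$. For $a=1,2$, condition (6) therefore gives

$$
\sum_{(i,j)\notin B}W_{ij}^a\le(\rho/2)^{a-r}(\zeta\rho)^r|B|\le(\zeta\rho)^a|B|.\tag{13}
$$

For a rectangle $A=S\times T$, write $u=|S|/p_0$, $v=|T|/q_0$ and $z=uv$.

*The algorithm visits $B$.* Let $A\supsetneq B$. By symmetry assume $u\ge v$, so $u>1$. By (5), and by Cauchy–Schwarz with (13),

$$
\begin{aligned}
W\{(S\setminus I_X)\times I_Y\}&\le\zeta\rho|B|(u-1),\\
W\{I_X\times(T\setminus I_Y)\}&\le\zeta\rho|B|(v-1),\\
W\{(S\setminus I_X)\times(T\setminus I_Y)\}&\le\zeta\rho|B|\sqrt{(u-1)(v-1)}\le\zeta\rho|B|(u-1).
\end{aligned}\tag{14}
$$

By (13), the three weights also sum to at most $\zeta\rho|B|$. The rectangle $(S\setminus I_X)\times T$ has $(u-1)v|B|$ entries. Hence one of its rows has mean at most

$$
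\zeta\rho\min\{2,1/(u-1)\}\le3\zeta\rho/u.
$$

By (5), every row in $I_X$ and every column in $I_Y$ has mean at least $(1-\zeta)\rho/u$ in $A$. Since $3\zeta<1-\zeta$, the algorithm deletes an irrelevant row or column. By induction it reaches $B$.

*Earlier rectangles have a smaller objective.* For $A\supsetneq B$, (13) and (14) give $W(A\setminus B)\le2\zeta\rho|B|\min(1,z-1)$. We also have $W(B)\ge(1-\zeta)\rho|B|$ and, by concavity,

$$
z^\lambda-1\ge(2^\lambda-1)\min(1,z-1)\ge\lambda(\log2)\min(1,z-1).
$$

Since $2\zeta\le\lambda/2<(1-\zeta)\lambda\log2$, we get $W(A)<z^\lambda W(B)$. This is $f_\lambda(A)<f_\lambda(B)$.

*Later rectangles have a smaller objective.* Let $\emptyset\ne A\subsetneq B$, so $0<z<1$. Write $\mu(A)=\sum_A|\rho_{ij}|$ and $\Xi(A)=\sum_A\Xi_{ij}$. The bounds $\rho\le|\rho_{ij}|\le w\rho$ and the weighted arithmetic–geometric mean inequality give

$$
\frac{\mu(A)}{\mu(B)}\le\frac{wz}{1+(w-1)z}\le z^{1/w}.
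$$

Put $\eta=1/w-\lambda\in(0,1)$. Since $1-z^\eta\ge\eta(1-z)$,

$$
z^\lambda\mu(B)-\mu(A)\ge\eta z^\lambda(1-z)\rho|B|.
$$

Condition (5) gives $\Xi(B\setminus A)\le\zeta\rho|B|(2-u-v)\le2\zeta\rho|B|(1-z)$. Hölder's inequality and (6) give $\Xi(A)\le\zeta\rho|B|z^{1-1/r}\le\zeta\rho|B|z^\lambda$. Using $1-z^\lambda\le1-z$, we conclude that

$$
\begin{aligned}
z^\lambda W(B)-W(A)&\ge z^\lambda\mu(B)-\mu(A)-z^\lambda\Xi(B\setminus A)-(1-z^\lambda)\Xi(A)\\
&\ge(\eta-3\zeta)z^\lambda(1-z)\rho|B|>0.
\end{aligned}
$$

Thus $B$ is the unique maximizer among the visited rectangles. $\square$

### 5.3 Proof of Lemma 3

Let $g,g'$ be independent standard normal vectors, and let $A\ne0$ have singular values $a_k$. For $0<t<1/\|A\|$,

$$
\mathbb Ee^{tg^\top Ag'}=\prod_k(1-t^2a_k^2)^{-1/2}\le\exp\left\{\frac{t^2\|A\|_F^2}{2(1-t\|A\|)}\right\}.
$$

Chernoff's method (Boucheron et al., 2013, Section 2.4) then gives

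$$
P\{g^\top Ag'\ge\tau_x(A)\}\le e^{-x}.\tag{15}
$$

Part (a) follows by taking $A=H$, because $\operatorname{Var}V\le2$.

For (b), let $\Sigma=\operatorname{Cov}Z$ and $\gamma=\operatorname{Cov}(Z,V)$. The hypotheses give $\|\Sigma\|\le2D$, $\|\Sigma\|_F^2\le4dD$ and $\|\gamma\|^2\ge d'\rho^2/4$. With $C_0=35000$, condition (7) implies

$$
N\|\gamma\|^2\ge3072\,\tau_x(\Sigma).\tag{16}
$$

Since $\|\gamma\|^2\le2\|\Sigma\|$, this also gives $N\ge11x$.

*Lower bound on $Q$.* Write $Z=\beta V+U$, where $\beta=\gamma/\operatorname{Var}V$. Then $U$ is independent of $V$, $\operatorname{Cov}U\preceq\Sigma$, and $\|\beta\|^2\ge\|\gamma\|^2/4$. Let $\mathbf U,\mathbf U'$ be the two samples of $U$. The vectors $h=\mathbf U^\top\mathbf v/\|\mathbf v\|$ and $h'=\mathbf U'^\top\mathbf v'/\|\mathbf v'\|$ are independent with law $\mathcal N(0,\operatorname{Cov}U)$, and

$$
Q=\|\mathbf v\|^2\|\mathbf v'\|^2\left\langle\beta+\frac h{\|\mathbf v\|},\ \beta+\frac{h'}{\|\mathbf v'\|}\right\rangle.
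$$

By the chi-squared tail bound, the normal tail bound and (15), each of the following five inequalities fails with probability at most $e^{-x}$:

$$
\|\mathbf v\|^2,\|\mathbf v'\|^2\ge\frac N4,\qquad \langle\beta,h\rangle,\langle\beta,h'\rangle\ge-\|\beta\|\sqrt{2\|\Sigma\|x},\qquad \langle h,h'\rangle\ge-\tau_x(\Sigma).
$$

By (16), $\|\Sigma\|x\le\tau_x(\Sigma)\le N\|\beta\|^2/768$. When all five inequalities hold, the inner product in $Q$ is therefore at least

$$
\|\beta\|^2-4\|\beta\|\sqrt{2\|\Sigma\|x/N}-4\tau_x(\Sigma)/N\ge\|\beta\|^2/2.
$$

Hence

$$
Q\ge N^2\|\gamma\|^2/128\ge24N\tau_x(\Sigma).\tag{17}
$$

*Upper bounds on $H$.* For fixed unit vectors $a,b$, the variable $a^\top Hb$ has the law of $g^\top\Sigma g'$. The unit sphere of $\mathbb R^N$ has a $1/4$-net with at most $9^N$ points, and $\|H\|$ is at most twice the maximum of $a^\top Hb$ over pairs of net points (Vershynin, 2018, Sections 4.2 and 4.4). By (15), except with probability $81^Ne^{-6N}\le e^{-N}$,

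$$
\|H\|\le2\tau_{6N}(\Sigma).
$$

Any convex combination $\Psi$ of $\chi_N^2$ variables satisfies $\mathbb Ee^{\Psi/4}\le2^{N/2}$ by Jensen's inequality, so $P(\Psi>6N)\le e^{-N}$. Given $\mathbf Z'$, the variable $\|H\|_F^2$ equals $\operatorname{tr}(\mathbf Z'\Sigma\mathbf Z'^\top)$ times such a combination. That trace equals $\|\Sigma\|_F^2$ times another such combination. Except with probability $2e^{-N}$, we therefore have

$$
\|H\|_F\le6N\|\Sigma\|_F.
$$

Since $x\le N$, the two norm bounds give

$$
\tau_x(H)\le N\big\{(6+2\sqrt6)\|\Sigma\|_F\sqrt{2x}+12\|\Sigma\|x\big\}\le12N\tau_x(\Sigma).
$$

Together with (17), this shows that $Q\ge2\tau_x(H)$, so the score is at least $x$. The total failure probability is at most $8e^{-x}$. $\square$

### 5.4 Proof of Lemma 4

By (2) and joint normality, $(X_i)_{i\notin I_X}$ is independent of $Y$. Condition on the values of $Y$ in batches 1 and 2. Let $\mathbf u_i\in\mathbb R^{2N}$ collect the values of $X_i$ in these batches. Then $K_T=\sum_{i\notin I_X}\varphi(\mathbf u_i)$ for a fixed indicator function $\varphi$, and $\mathbb E\varphi(\mathbf u_i)\le e^{-x}$ by Lemma 3(a).

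If $p_*=1$, the claim follows from $P(K_T\ge1)\le pe^{-x}\le(pe^{-x})^{1/4}$.

Otherwise put $D=p_0/p_*$, so that $D\ge\|\Sigma_X\|\ge1$. We use the following case of Chen, Dafnis and Paouris (2015, Theorem 1(i)). If centered jointly normal vectors $\mathbf u_i$ have a joint covariance matrix dominated by $D$ times its block diagonal part, then for all nonnegative measurable $f_i$,

$$
\mathbb E\prod_if_i(\mathbf u_i)\le\prod_i\big\{\mathbb Ef_i(\mathbf u_i)^D\big\}^{1/D}.
$$

The covariance condition holds because the $2N$ observations are independent and $\|\Sigma_X\|\le D$. Take $f_i=e^{t\varphi}$, with $t>0$ defined by $e^{tD}=e^x/p$. Then $\mathbb Ef_i(\mathbf u_i)^D\le1+1/p$, and hence $\mathbb Ee^{tK_T}\le(1+1/p)^{p/D}\le e$. Markov's inequality gives

$$
P(K_T\ge p_0/4)\le e\cdot e^{-tp_0/4}=e\,(pe^{-x})^{p_*/4}.\qquad\square
$$
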